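# Clusters, Chains, and Factorial Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering algorithm of Rice and Siff selects concepts of a binary relation by repeatedly joining all pairs of extents at minimum Jaccard distance. Its authors proved that it terminates and observed a linear number of iterations in experiments. They left open the problem of bounding this number in general.

We determine the worst case up to a singly exponential factor. For relations with $n$ objects, we prove that

- the algorithm always makes fewer than $n!/(\ln 2)^n$ iterations;
- for every sufficiently large $n$, it makes at least $n!/11^n$ iterations on some reduced relation with polynomially many attributes.

Thus the worst-case number of iterations is $2^{n\log_2 n-\Theta(n)}$. It is not bounded by any polynomial in the combined size of the input and the entire concept lattice. We also prove a quadratic bound for runs with at most three ties per iteration.

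## 1 Introduction

A concept lattice can be too large to compute or inspect. Rice and Siff [7] proposed selecting a manageable part of it by agglomerative clustering. Their algorithm is deterministic: when several pairs of clusters are nearest, it joins all of them. The clusters on its worklist can therefore overlap, their number can increase, and a discarded cluster can return.

These features make the running time difficult to analyze. Theorem 5.3 of [7] proves termination by showing that no worklist is repeated. For $n$ objects, that argument gives only the bound $2^{2^n}$. The linear bounds in [7] require assumptions about every iteration of the run, and Section 6 of that paper records the lack of a reasonable general bound.

This paper replaces the termination theorem by upper and lower bounds that are both of the form $n!\,2^{\pm O(n)}$. Section 2 recalls the algorithm. Section 3 shows that a polynomial of low degree can be used to prescribe which pairs are nearest (Theorem 3.2). Section 4 constructs a polynomial that makes the algorithm explore factorially many orders of splitting a set (Theorem 4.1). Section 5 proves the main result (Theorem 5.2) and gives smaller bounds for runs with few ties (Theorem 5.4). Sections 6 and 7 discuss remaining questions and earlier work, and Section 8 traces a small instance.

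## 2 Contexts and Worklists

We use the notation of [7]; see [4] for background. A *context* is a relation $R\subseteq\mathcal O\times\mathcal A$ between non-empty finite sets of objects and attributes. We write $n=|\mathcal O|$. The context is *reduced* if no row is contained in another row and no column is contained in another column.

For $X\subseteq\mathcal O$, let $\sigma_R(X)$ be the set of attributes common to all members of $X$. Let $cl_R(X)$ be the set of objects having all these attributes. A set $X$ is an *extent* if $cl_R(X)=X$, and the join of two extents is $X\vee Y=cl_R(X\cup Y)$. The distance between sets of objects is

$$\rho_R(X,Y)=\frac{|\sigma_R(X)\,\Delta\,\sigma_R(Y)|}{|\sigma_R(X)\cup\sigma_R(Y)|},$$

where $0/0$ is read as $0$.

The algorithm starts with the worklist $\mathbf C_1=\{cl_R(\{x\})\mid x\in\mathcal O\}$. If $|\mathbf C_k|>1$, iteration $k$ computes

- the set $\mathbf E_k$ of unordered pairs of distinct members of $\mathbf C_k$ at minimum distance;
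- the set $\mathbf V_k$ of extents occurring in these pairs;
- the set $\mathbf L_k$ of joins of these pairs.

It then sets
$$\mathbf C_{k+1}=(\mathbf C_k\setminus\mathbf V_k)\cup\mathbf L_k.$$

The output is $clusters=\bigcup_k\mathbf C_k$. The number of *ties* on iteration $k$ is $|\mathbf E_k|-1$. We write $I(R)$ for the number of iterations executed, which is $K-1$ in the notation of [7].

## 3 Prescribed Distances

We first construct contexts on which the algorithm works depth first. Large clusters are processed while smaller ones wait, and a given function decides which large clusters go first.

For $J,X\subseteq\mathcal O$, let $y_J(X)=1$ if $J\cap X=\emptyset$, and let $y_J(X)=0$ otherwise. Thus $y_Jy_{J'}=y_{J\cup J'}$. A *polynomial* is an integer combination $g=\sum_J g_Jy_J$. Its degree is the largest $|J|$ with $g_J\ne0$, and its norm is $\|g\|=\sum_J|g_J|$. The norm is subadditive and submultiplicative, and $|g(X)|\le\|g\|$. For example, $X\mapsto|X\cap S|$ has degree at most $1$ and norm $2|S|$.

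Suppose $g$ has degree at most $4$. Define
$$G=1+\|g\|,\qquad \beta(u)=\sum_{s=0}^4\binom us,\qquad B=9G\beta(n).$$
An attribute has *type $J$* if it belongs to exactly the objects outside $J$. A *$g$-context* consists of the following attributes:

1. $9G+g_J$ attributes of type $J$, for each $J$ with $|J|\le4$;
2. $3B$ further attributes of type $\{x\}$, for each object $x$;
3. $M$ further attributes of type $\emptyset$, where $M\ge H^2$ and $H$ is the total number of attributes in items 1 and 2.

Note that $H=O(Gn^5)$. Writing $f(X)=|\sigma_R(X)|$, we have
$$f(X)=F_{|X|}+g(X),\qquad\text{where } F_i=M+3B(n-i)+9G\beta(n-i). \tag{1}$$
For $0\le i<n$, put
$$w_i=F_i-F_{i+1}=3B+9G\sum_{s=0}^3\binom{n-i-1}{s}.$$
Then
$$3B\le w_i\le4B,\qquad w_{i-1}\ge w_i+9G\quad(i\ge1). \tag{2}$$
Finally, define
$$D(X,Y)=F_{|X|}+F_{|Y|}-2F_{|X\cup Y|}.$$
This is a sum of $|X\Delta Y|$ terms of the form $w_i$.

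**Lemma 3.1** *Suppose $R$ is a $g$-context.*

(a) *Every set of objects is an extent, so joins are unions.*

(b) *All distances are at most $H/M$.*

(c) *If $D(X',Y')\ge D(X,Y)+9G$, then $\rho_R(X',Y')>\rho_R(X,Y)$.*

**Proof.** If $x\notin X$, an attribute of type $\{x\}$ shows that $x\notin cl_R(X)$. This proves (a).

The numerator of $\rho_R(X,Y)$ is $d=f(X)+f(Y)-2f(X\cup Y)$, which is at most $H$. The denominator lies between $M$ and $M+H$. This proves (b).

By (1), $|d-D(X,Y)|\le4G$. Under the hypothesis of (c), the numerator $d'$ of $\rho_R(X',Y')$ therefore satisfies $d+1\le d'\le H$. Hence $dH<M$, and
$$\rho_R(X,Y)\le\frac dM<\frac{d+1}{M+H}\le\rho_R(X',Y').\qquad\square$$

Two sets are *adjacent* if they have the same size and their symmetric difference has size $2$. For $1\le\ell<n$, a pair $(\mathbf S,\mathbf T)$ of families is a *configuration of height $\ell$* if

- $\mathbf T$ is a non-empty family of sets of size $\ell$ on which $g$ is constant;
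- every member of $\mathbf S$ has size less than $\ell$;
- no two members of $\mathbf S\cup\mathbf T$ have a symmetric difference of size $1$.

A worklist *represents* this configuration if it equals $\mathbf S\cup\mathbf T$ or $\mathbf S\cup\mathbf T\cup\{\mathcal O\}$.

**Theorem 3.2** *Suppose $R$ is a $g$-context and $\mathbf C_k$ represents a configuration $(\mathbf S,\mathbf T)$ of height $\ell$.*

(a) *If $\mathcal O\in\mathbf C_k$ and $\ell\ge n-2$, then $\mathbf C_{k+1}=\mathbf S\cup\{\mathcal O\}$.*

(b) *Otherwise, suppose $\mathbf T$ contains an adjacent pair. Then $\mathbf L_k$ consists of the sets that maximize $g$ among all unions of adjacent pairs in $\mathbf T$. Moreover, $\mathbf V_k$ consists of the members of $\mathbf T$ contained in some member of $\mathbf L_k$.*

**Proof.** An adjacent pair in $\mathbf T$ has $D=2w_\ell$. We claim that every other pair of distinct sets $X,Y\in\mathbf S\cup\mathbf T$ satisfies
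$$D(X,Y)\ge2w_\ell+9G. \tag{3}$$
If $|X\Delta Y|\ge3$, then $D(X,Y)\ge9B\ge2w_\ell+B$, which suffices. If $|X\Delta Y|=2$, then either both sets have the same size $i<\ell$, or they are nested with sizes $i$ and $i+2\le\ell$. Accordingly, $D(X,Y)$ is $2w_i$ or $w_i+w_{i+1}$, and (3) follows from (2).

(a) Since $f$ is constant on $\mathbf T$, all pairs $\{X,\mathcal O\}$ with $X\in\mathbf T$ have the same distance. Their $D$-value is $w_{n-1}$ if $\ell=n-1$, and $w_{n-2}+w_{n-1}$ if $\ell=n-2$. In both cases it is at most $2w_\ell-9G$. Replacing $X$ by a member of $\mathbf S$ increases it by at least $3B$. By Lemma 3.1(c), these are exactly the nearest pairs. Thus $\mathbf V_k=\mathbf T\cup\{\mathcal O\}$ and $\mathbf L_k=\{\mathcal O\}$.

(b) If $\mathcal O$ is present, it differs from every other member of the worklist in at least three objects, so (3) also holds for pairs containing $\mathcal O$. By Lemma 3.1(c), every nearest pair is an adjacent pair in $\mathbf T$.

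Let $a$ be the value of $f$ on $\mathbf T$. An adjacent pair with union $Z$ has distance
$$1-\frac{f(Z)}{2a-f(Z)},$$
which strictly decreases as $f(Z)=F_{\ell+1}+g(Z)$ increases. This identifies $\mathbf L_k$. If $X\in\mathbf T$ and $X\subset Z\in\mathbf L_k$, then $Z$ contains another member $X'$ of $\mathbf T$. The sets $X,X'$ are adjacent with union $Z$, so $X\in\mathbf V_k$. The converse is immediate. □

## 4 Transversal Contexts

We now choose a polynomial that forces a long run.

**Theorem 4.1** *Suppose $m\ge2$ and $p$ are integers with $2^{p-1}\ge m$, and let $n=2m+2p+2$. There is a polynomial $g$ on $n$ objects, of degree at most $4$ and norm $O(p^2n^9)$, such that every $g$-context $R$ satisfies*
$$I(R)\ge\frac{(2m-2)!}{10^{2m-2}}.$$

The construction encodes a partition $\pi$ of $\mathcal O$ by its family $\mathrm{Tr}(\pi)$ of *transversals*, the sets meeting every block in exactly one object. A single iteration will create the transversals of many refinements of $\pi$. The algorithm will then process these refinements one at a time.

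The initial partition is
$$\pi_0=\{U,W,Q_0,\ldots,Q_p\},$$
where $|U|=|W|=m$ and each *clock* $Q_j$ has two objects. Number the objects of $U$ from $0$ to $m-1$. For $0\le j\le p$ and $0\le i<2^j$, let $U_{j,i}$ consist of those whose number is congruent to $i$ modulo $2^j$. Define $W_{j,i}$ in the same way. The non-empty sets $U_{j,i}$ and $W_{j,i}$ are the *cells of level $j$*, and $i$ is their *index*.

For $1\le j\le p$, put
$$t_j=\min(2^j,m)-\min(2^{j-1},m).$$
The set $U_{j-1,i}$ is the disjoint union of $U_{j,i}$ and $U_{j,i+2^{j-1}}$. Both parts are non-empty exactly when $i<t_j$. In that case, *splitting* the cell means replacing it by these two parts. The same applies to $W$. Note that $\sum_jt_j=m-1$ and $t_p=0$.

A *schedule* refines $\pi_0$ as follows.

- In phase $0$, split $Q_0$ into singletons.
- In phase $j$, for $j=1,\ldots,p$, split the cells $U_{j-1,i}$ and $W_{j-1,i}$ with $i<t_j$. Alternate between $U$ and $W$, beginning with $U$, and use any order within each of them. Then split $Q_j$ into singletons.

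Every schedule ends with the discrete partition. A partition is *legal* if it occurs in some schedule. The *successors* of a legal partition $\pi$ are the partitions that can immediately follow it. Let $e(\pi)$ be the number of ways to complete a schedule from $\pi$. Then
$$e(\pi_0)=\prod_{j=1}^p(t_j!)^2. \tag{4}$$
The *phase* of a non-discrete legal partition is the phase of its next split. Both the phase and the kind of split that is due ($U$, $W$, or clock) depend only on the number of blocks. Put
$$\mathbf N(\pi)=\bigcup\{\mathrm{Tr}(\pi')\mid\pi'\text{ is a successor of }\pi\}.$$

For $X\subseteq\mathcal O$, let
$$z=|X\cap U|-|X\cap W|,\qquad\chi_j=|Q_j\setminus X|,$$
and define
$$
\begin{aligned}
P(X)&=|X\cap U|\,z(z-1)+\sum_{j=0}^p\chi_j\sum_{S\text{ a cell of level }j}\binom{|X\cap S|}{2},\\
c(X)&=\sum_{j=0}^p(j+1)\binom{|X\cap Q_j|}{2},\\
h_U(X)&=\sum_{j=1}^p\chi_j\sum_{0\le i<t_j}i\,|X\cap U_{j,i}|\,|X\cap U_{j,i+2^{j-1}}|.
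\end{aligned}
$$
Define $h_W$ in the same way as $h_U$, and put
$$h=(1-z)h_U+zh_W,\qquad\Lambda=1+\|c\|+2\|h\|,\qquad g=-\Lambda^2P-\Lambda c+h.$$

The functions $P$ and $c$ take non-negative integer values. By the choice of $\Lambda$, a lexicographically smaller value of $(P,c)$ always gives a larger value of $g$. Also, $g(X)<0$ whenever $(P(X),c(X))\ne(0,0)$.

The proof of Theorem 4.1 rests on two lemmas. The first shows that $P$ and $c$ enforce the schedule, while $h$ distinguishes the available choices exactly one step after they are made.

**Lemma 4.2** *Suppose $\pi$ is a legal partition with $\ell<n$ blocks.*

(a) *There is a number $\kappa_\ell$, depending only on $\ell$, with the following property. If $X\in\mathrm{Tr}(\pi)$, $x\notin X$, and $Y=X\cup\{x\}$, then $(P(Y),c(Y))\ge(0,\kappa_\ell)$ lexicographically, with equality if and only if $Y\in\mathbf N(\pi)$.*

(b) *The function $g$ has a constant value $\gamma(\pi)$ on $\mathbf N(\pi)$.*

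(c) *If $\pi'$ and $\pi''$ are distinct successors of $\pi$, then $\gamma(\pi')\ne\gamma(\pi'')$.*

**Proof.** Suppose $\pi$ is in phase $j$ and $X\in\mathrm{Tr}(\pi)$. Then:

- $\chi_{j'}(X)=0$ for $j'<j$, and $\chi_{j'}(X)=1$ for $j'\ge j$;
- each cell of level at least $j$ lies in a block, so it contains at most one member of $X$;
- $z(X)=1$ if a $W$-split is due, and $z(X)=0$ otherwise.

Let $s_U(\pi)$ be the sum of the indices of the cells of $U$ already split in phase $j$, and define $s_W(\pi)$ similarly. The three observations give
$$P(X)=0,\quad c(X)=\binom{j+1}2,\quad h_U(X)=s_U(\pi),\quad h_W(X)=s_W(\pi). \tag{5}$$

(a) Suppose first that a $U$-split or a $W$-split is due, and take $\kappa_\ell=c(X)$. The inequality holds because $P\ge0$ and $c$ is monotone. The successors of $\pi$ are still in phase $j$, so (5) gives equality on $\mathbf N(\pi)$.

Conversely, suppose equality holds. Adding a clock object would increase $c$, so $x\in U\cup W$. Since $P(Y)=0$ and $Y$ meets $U$, we have $z(Y)\in\{0,1\}$. Thus $x$ lies on the side whose split is due. Since $\chi_j(Y)=1$, the level-$j$ cell containing $x$ does not meet $X$. The block containing $x$ does meet $X$. It is therefore an unsplit cell of level $j-1$, with $x$ in one part and its representative in $X$ in the other. Splitting this cell gives a successor having $Y$ as a transversal.

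Now suppose that the split of $Q_j$ is due. Every cell of level $j$ is a block, so $x\in U\cup W$ implies $P(Y)>0$. Otherwise $x\in Q_{j'}$ for some $j'\ge j$, and then $P(Y)=0$ and $c(Y)=c(X)+j'+1$. The assertion holds with $\kappa_\ell=c(X)+j+1$.

(b) Every member of $\mathbf N(\pi)$ extends a transversal of $\pi$ by one object. By (a), $P$ and $c$ are constant on $\mathbf N(\pi)$. Applying (5) to the successors gives, for $Y\in\mathbf N(\pi)$,
$$h(Y)=\begin{cases}s_W(\pi)&\text{if a $U$-split is due at }\pi,\\ s_U(\pi)&\text{if a $W$-split is due at }\pi,\\ 0&\text{if a clock split is due at }\pi.\end{cases} \tag{6}$$
For the final clock split, the last case holds because every $\chi_{j'}(\mathcal O)$ is zero.

(c) Distinct successors arise by splitting cells with distinct indices $i'$ and $i''$ on the same side. By (a), the pair $(P,c)$ has the same value on $\mathbf N(\pi')$ and $\mathbf N(\pi'')$, so it suffices to compare $h$.

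If the side is $U$, a $W$-split is due next. By (6), the two values of $h$ are $s_U(\pi)+i'$ and $s_U(\pi)+i''$. If the side is $W$, at least one cell on each side remains to be split in this phase. Hence a $U$-split is due next, and the two values are $s_W(\pi)+i'$ and $s_W(\pi)+i''$. □

The second lemma shows that the algorithm spends at least one iteration for every completion of the schedule.

**Lemma 4.3** *Suppose $\Pi$ is a non-empty set of legal partitions with $\ell<n$ blocks, and $\gamma$ is injective on $\Pi$. Let $\mathbf T=\bigcup_{\pi\in\Pi}\mathrm{Tr}(\pi)$. If a worklist for a $g$-context represents a configuration $(\mathbf S,\mathbf T)$, then the worklist equals $\mathbf S\cup\{\mathcal O\}$ after some number of further iterations that is at least $\sum_{\pi\in\Pi}e(\pi)$.*

**Proof.** We use downward induction on $\ell$ and, for fixed $\ell$, induction on $|\Pi|$. Since $|\mathbf T|\ge2$, another iteration takes place. Call it iteration $k$.

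Because $t_p=0$, the last two splits of every schedule are those of $Q_{p-1}$ and $Q_p$. Hence, if $\ell\ge n-2$, there is only one legal partition with $\ell$ blocks, and it has one completion. If in addition $\mathcal O\in\mathbf C_k$, Theorem 3.2(a) proves the assertion.

In all other cases we use Theorem 3.2(b). Every one-object extension $X\cup\{x\}$ of a transversal $X$ is the union of two adjacent transversals of the same partition: the second is obtained by exchanging $x$ with the representative of its block. Thus the unions of adjacent pairs in $\mathbf T$ are exactly the one-object extensions of members of $\mathbf T$. By Lemma 4.2(a) and (b),
$$\mathbf L_k=\mathbf N(\pi^*),$$
where $\pi^*$ is the unique member of $\Pi$ maximizing $\gamma$.

Every transversal of $\pi^*$ extends to a member of $\mathbf L_k$. Suppose a transversal of some $\pi\in\Pi$ extends to $Y\in\mathbf L_k$. Since $(P(Y),c(Y))=(0,\kappa_\ell)$, Lemma 4.2(a) gives $Y\in\mathbf N(\pi)$. Then $\gamma(\pi)=g(Y)=\gamma(\pi^*)$, so $\pi=\pi^*$. Consequently,
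$$\mathbf V_k=\mathrm{Tr}(\pi^*),\qquad\mathbf T\setminus\mathbf V_k=\bigcup_{\pi\in\Pi\setminus\{\pi^*\}}\mathrm{Tr}(\pi).$$

If $\ell=n-1$, the new worklist is $\mathbf S\cup\{\mathcal O\}$, as required. Otherwise put $\mathbf S'=\mathbf S\cup(\mathbf T\setminus\mathbf V_k)$. The function $g$ is constant on $\mathbf L_k$, and no member of $\mathbf T\setminus\mathbf V_k$ is contained in a member of $\mathbf L_k$. Therefore $(\mathbf S',\mathbf L_k)$ is a configuration of height $\ell+1$, represented by $\mathbf C_{k+1}$.

By Lemma 4.2(c), the induction hypothesis applies to the set of successors of $\pi^*$. After at least $e(\pi^*)$ further iterations, the worklist is $\mathbf S'\cup\{\mathcal O\}$. If $\Pi=\{\pi^*\}$, we are done. Otherwise we apply the induction hypothesis to $\Pi\setminus\{\pi^*\}$ and the configuration $(\mathbf S,\mathbf T\setminus\mathbf V_k)$. □

**Proof of Theorem 4.1.** We first check the degree and norm of $g$. The identity
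$$\binom{|X\cap S|}2=\sum_{\{x,x'\}\subseteq S,\ x\ne x'}(1-y_{\{x\}}(X))(1-y_{\{x'\}}(X))$$
expresses the left side as a polynomial of degree at most $2$ and norm at most $2|S|^2$. Hence $g$ is a polynomial of degree at most $4$, with $\|P\|=O(n^3)$ and $\|c\|=O(n^2)$.

If $t_j>0$, then $2^j<2m$, so a cell of level $j$ has at most $3m/2^j$ objects. The corresponding inner sum in $h_U$ has at most $2^{j-1}$ terms, each with $i<2^{j-1}$, so its norm is $O(m^2)$. It follows that $\|h\|$ and $\Lambda$ are $O(pn^3)$, and that $\|g\|=O(p^2n^9)$.

Next we follow the start of the run. For $1\le\ell\le p+3$, let $\mathbf T_\ell$ consist of the sets of size $\ell$ that meet each block of $\pi_0$ at most once. The functions $P$, $c$, and $h$ all vanish on these sets. On the other hand, suppose $Y$ meets some block at least twice. Either $Y$ contains a whole clock, so that $c(Y)>0$, or $\chi_0(Y)>0$ and $Y$ meets $U$ or $W$ at least twice, so that $P(Y)>0$. In both cases $g(Y)<0$.

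For $\ell<p+3$, every member of $\mathbf T_{\ell+1}$ is the union of an adjacent pair in $\mathbf T_\ell$, and every member of $\mathbf T_\ell$ extends to a member of $\mathbf T_{\ell+1}$. Since $\mathbf C_1=\mathbf T_1$, repeated use of Theorem 3.2(b) gives
$$\mathbf C_{p+3}=\mathbf T_{p+3}=\mathrm{Tr}(\pi_0).$$
Lemma 4.3 with $\Pi=\{\pi_0\}$ and $\mathbf S=\emptyset$ now gives $I(R)\ge e(\pi_0)$.

It remains to estimate (4). Let $q=\lceil\log_2m\rceil$. Then $t_j=2^{j-1}$ for $j<q$ and $t_j=0$ for $j>q$. Put $\theta_j=2^{j+2-q}$ for $1\le j<q$, and $\theta_q=1$. We have
$$\sum_{j=1}^q\theta_j<5,\qquad\log_2\prod_{j=1}^q\theta_j^{t_j}=\sum_{j=1}^{q-1}(j+2-q)2^{j-1}=q-1\ge0.$$
Taking one term in the multinomial expansion of $(\sum_j\theta_j)^{m-1}$ shows that $(m-1)!/\prod_jt_j!\le5^{m-1}$. Since $\binom{2m-2}{m-1}\le2^{2m-2}$, we conclude that
$$e(\pi_0)\ge\frac{((m-1)!)^2}{5^{2m-2}}\ge\frac{(2m-2)!}{10^{2m-2}}.\qquad\square$$

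## 5 Iteration Bounds

We now return to arbitrary contexts. For a non-empty extent $Z$, let $ch(Z)$ be the number of chains of non-empty extents whose largest member is $Z$. Then
$$ch(Z)=1+\sum_{X\subsetneq Z}ch(X), \tag{7}$$
where the sum is over non-empty extents. The next lemma starts from the observation, used in [7, Theorem 5.3(a)], that a smallest member of $\mathbf V_k$ leaves the worklist.

**Lemma 5.1** *Suppose $R$ is a context.*

(a) *No inclusion-minimal member of $\mathbf V_k$ belongs to $\mathbf L_k$ or equals $\mathcal O$. Every member of $\mathbf L_k$ properly contains an inclusion-minimal member of $\mathbf V_k$.*

(b) *$I(R)<ch(\mathcal O)$.*

**Proof.** (a) The join of two distinct extents properly contains at least one of them. This gives both assertions about $\mathbf L_k$. Since $|\mathbf V_k|\ge2$, the set $\mathcal O$ is not minimal in $\mathbf V_k$.

(b) Suppose at least $s$ iterations are executed. Let $b(Z)$ count the times that $Z$ enters the worklist during the first $s$ iterations, with membership in $\mathbf C_1$ counted as one entry. In the same period, $Z$ leaves at most $b(Z)$ times.

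By (a), whenever $Z$ enters on an iteration, some proper subset of $Z$ leaves on that iteration. Thus
$$b(Z)\le1+\sum_{X\subsetneq Z}b(X).$$
Induction using (7) gives $b(Z)\le ch(Z)$. Also by (a), every iteration removes an extent other than $\mathcal O$. Therefore
$$s\le\sum_{X\subsetneq\mathcal O}b(X)\le ch(\mathcal O)-1.\qquad\square$$

We can now prove the main result.

**Theorem 5.2**

(a) *Every context $R$ with $n$ objects satisfies $I(R)<n!/(\ln2)^n$.*

(b) *For every sufficiently large $n$, there is a reduced context $R$ with $n$ objects and at most $n^{30}$ attributes such that $I(R)\ge n!/11^n$.*

**Proof.** (a) Taking successive differences identifies a chain of non-empty sets ending at $\mathcal O$ with an ordered partition of $\mathcal O$. Let $a_n$ be the number of ordered partitions of an $n$-element set, with $a_0=1$. Choosing the first block gives $a_n=\sum_{i=1}^n\binom ni a_{n-i}$. By induction,
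$$\frac{a_n}{n!}\le(\ln2)^{-n}\sum_{i\ge1}\frac{(\ln2)^i}{i!}=(\ln2)^{-n}.$$
Now apply Lemma 5.1(b).

(b) Put
$$p=\lceil\log_2n\rceil,\qquad r=\lfloor30\log_2n\rfloor,\qquad m=\lfloor n/2\rfloor-p-r-1.$$
Take $g$ from Theorem 4.1 on $2m+2p+2$ objects, which we call *old*. The number $H$ of Section 3 is $O(n^{14}\log^2n)$. For large $n$, the number $M=2^r-H-2$ therefore satisfies
$$M\ge H^2,\qquad M\ge\tfrac34\cdot2^r,\qquad H/M<\tfrac13.$$
Let $R_0$ be the $g$-context with this value of $M$.

We enlarge $R_0$ to a reduced context $R$. Add two attributes belonging to no old object. Label the resulting $2^r\le n^{30}$ attributes bijectively by binary words of length $r$, giving the two added attributes the two constant words. For each position $j$ and bit $b$, add a *new* object having exactly the attributes whose $j$th bit is $b$. If $n$ is odd, add one more new object, having exactly the attributes whose first two bits agree. There are now $n$ objects.

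Distinct words differ in some position, so the columns of $R$ are pairwise incomparable. The old rows are pairwise incomparable because of the attributes of singleton type. The new rows are distinct, and each has $2^{r-1}$ attributes. Every old row is larger than every new row, while every new row contains a constant word and no old row does. Hence $R$ is reduced, and $\mathbf C_1$ consists of all singletons.

A non-empty set of old objects has the same common attributes as in $R_0$, and there are at least $M>2^{r-1}$ of them. Such a set is therefore still an extent. The distances between such sets are unchanged, and are less than $1/3$ by Lemma 3.1(b). The distance from such a set to a new singleton is at least $1-2^{r-1}/M\ge1/3$. The distance between two new singletons is $2/3$ or $1$.

Consequently, the run on $R$ reproduces the entire run on $R_0$ before it uses any new singleton. Since $2m-2=n-O(\log n)$, Theorem 4.1 gives
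$$I(R)\ge I(R_0)\ge\frac{n!}{10^n\,n^{O(\log n)}}\ge\frac{n!}{11^n}$$
for large $n$. □

**Corollary 5.3** *No polynomial in $|\mathcal O|$, $|\mathcal A|$, and the number of concepts bounds $I(R)$, even for reduced contexts.*

**Proof.** The contexts in Theorem 5.2(b) have at most $2^n$ concepts and at most $n^{30}$ attributes. Any such polynomial is $2^{O(n)}$ on them. □

Corollary 5.6 of [7] gives linear bounds when each iteration has at most one tie. Our last result gives polynomial bounds for up to three ties. It also shows that factorial behavior requires an unbounded number of ties.

**Theorem 5.4** *Suppose $|\mathbf E_k|\le t$ on every iteration.*

(a) *$I(R)\le n(t+1)^{n-1}$.*

(b) *If $t\le4$, then $I(R)\le n(n-1)$ and $|clusters|\le n^2$.*

**Proof.** (a) Give each set $X$ the weight $(t+1)^{n-|X|}$. The initial worklist has total weight at most $n(t+1)^{n-1}$. By Lemma 5.1(a), iteration $k$ removes a member $X$ of $\mathbf V_k$ of minimum size and adds at most $t$ sets, all larger than $X$. The total weight thus decreases by at least $(t+1)^{n-|X|-1}\ge1$.

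(b) Any $s\le4$ edges of a simple graph cover at least $s$ vertices. By Hall's marriage theorem, we can choose distinct endpoints for the edges in $\mathbf E_k$. Selecting one edge for each member of $\mathbf L_k$ gives an injection $\alpha:\mathbf L_k\to\mathbf V_k$ with $\alpha(Z)\subseteq Z$.

For a family $\mathbf F$, put $\Phi(\mathbf F)=\sum_{X\in\mathbf F}(n-|X|)$. Then
$$\Phi(\mathbf C_k)-\Phi(\mathbf C_{k+1})\ge\sum_{Z\in\mathbf L_k}\bigl(|Z|-|\alpha(Z)|\bigr)+\Phi(\mathbf V_k\setminus\alpha[\mathbf L_k]).$$
By Lemma 5.1(a), a minimal member of $\mathbf V_k$ contributes at least $1$ to the right side, whether or not it is in the image of $\alpha$. The right side is also at least $|\mathbf L_k\setminus\mathbf V_k|$, which bounds the number of new clusters. Both estimates follow from $\Phi(\mathbf C_1)\le n(n-1)$ and $|\mathbf C_1|\le n$. □

## 6 Discussion

By Theorem 5.2 and Stirling's formula, the worst-case number of iterations is $2^{n\log_2n-\Theta(n)}$. The excess over the number of concepts comes from recomputation. On the contexts of Theorem 5.2(b), every iteration removes one of at most $2^n$ extents, so some extent enters the worklist at least $n!/22^n$ times. All joins in the counted iterations are unions, so the lower bound also applies to the union version of the algorithm mentioned in [7, Section 6].

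The construction depends on many exact ties. It does not conflict with the experiments in [7], where most iterations had none.

Several questions remain. The exponential factor multiplying $n!$ is not determined, and we have made no attempt to minimize the exponent $30$. We also do not know whether a fixed number of ties can force exponentially many iterations. By Theorem 5.4(b), at least four ties would be needed.

## 7 Related Work

The closest work is that of Rice and Siff [7], which supplies the algorithm, its description by vertices, edges, and labels, and the proof of termination. Their Corollaries 5.5–5.7 give linear iteration bounds under assumptions that imply $|\mathbf L_k|<|\mathbf V_k|$ throughout the run. They also exhibit contexts that produce exponentially many clusters, but those runs have at most $n$ iterations. Krajči [5] adapted the method to fuzzy data. We know of no earlier superlinear lower bound on the number of iterations, and of no earlier upper bound of factorial order.

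The underlying distance on sets was studied by Marczewski and Steinhaus [6]. The correspondence between multiplicities of attribute types and the numbers $|\sigma_R(X)|$, used in (1), is standard inclusion–exclusion. Calders and Goethals [2] use it for supports of itemsets.

Fernández and Gómez [3] handle ties by merging each connected component of the graph of nearest pairs. Their procedure maintains a partition and needs at most $n-1$ iterations. Our construction relies on overlapping clusters and on the fact that a merge can decrease the minimum distance. Bateni et al. [1] study the effect of the latter phenomenon on parallel algorithms for classical linkages.

## 8 Examples

**Example 8.1** Take $m=4$ and $p=3$ in Section 4. Then $n=16$ and $(t_1,t_2,t_3)=(1,2,0)$, so there are four schedules. Five iterations produce $\mathrm{Tr}(\pi_0)$, and four more complete phases $0$ and $1$.

Write $[a;b]$ for the family of transversals of the phase-2 partition in which $a$ lists the indices split in $U$ and $b$ lists those split in $W$. A dash denotes an empty list. The proof of Lemma 4.3 and formula (6) give the following continuation.

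| iteration | $\mathbf V_k$ | $\mathbf L_k$ |
|---|---|---|
| 10 | $[-;-]$ | $[0;-]\cup[1;-]$ |
| 11 | $[1;-]$ | $[1;0]\cup[1;1]$ |
| 12 | $[1;1]$ | $[01;1]$ |
| 13 | $[01;1]$ | $[01;01]$ |
| 14 | $[01;01]$ | the two sets $\mathcal O\setminus\{x\}$ with $x\in Q_3$ |
| 15 | these two sets | $\{\mathcal O\}$ |
| 16 | $[1;0]$ | $[01;0]$ |
| 17 | $[01;0]$ | $[01;01]$ |
| 18 | $[01;01]\cup\{\mathcal O\}$ | $\{\mathcal O\}$ |

The family $[0;-]$ has been waiting since iteration 10, and it requires seven further iterations. The run has 25 iterations in all. The family $[01;01]$ is created once for each schedule, on iterations 13, 17, 21, and 24.
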